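\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem*{fact}{Fact}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\OptSep}[1]{\mathrm{OptSep}(#1)}
\newcommand{\density}[1]{\mathrm{D}(#1)}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Rep}{\operatorname{Re}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\QMA}{\mathrm{QMA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\complex}{\mathbb{C}}
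\newcommand{\disc}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\head}[1]{\vspace{3mm}\noindent\textbf{#1}}

\begin{document}

\title{\bf A square-root exponent for optimizations\\ over separable states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the maximum of $\ip{Q}{\rho}$ over separable states $\rho$ of $k$ parties, each of dimension $d$. When $Q$ is given as a sum of $M$ tensor products, Shi and Wu approximate this value in time exponential in $kM$. We lower their exponent in two ways. First, for $\opnorm{Q}\le1$ we achieve additive error $\delta$ in time $D^{O(\sqrt{kM}/\delta)}$, where $D=d^k$ is the dimension of $Q$. This algorithm needs no decomposition, and it only assumes that $Q$ has operator Schmidt rank at most $M$ between each party and the rest. Second, under exactly the hypotheses of Shi and Wu and for every precision, we reduce their exponent $2(k-1)M$ to $2M$, and to $M$ for two parties. Under the Exponential Time Hypothesis, no smaller power of $kM$ is possible in the first result, and the exponent in the second is optimal up to a constant factor. As an application, polynomially many unentangled proofs have the power of QMA if each proof is coupled to the rest of the verifier by logarithmically many gates.
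\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum state is separable if it is a mixture of product states, and entangled otherwise. Telling the two apart is a basic computational task of quantum information theory. Since the separable states form a convex set, this task is closely tied to linear optimization over that set~\cite{GLS93}, which is the subject of this paper. Write $\mathrm{SepD}(\A_1\otimes\cdots\otimes\A_k)$ for the convex hull of the product states of $k\ge2$ parties.

\begin{problem}\label{prob:opt}
The input is a precision $\delta>0$ and a Hermitian matrix $Q$ over $\A_1\otimes\cdots\otimes\A_k$, where each $\A_t$ has dimension $d\ge2$. Approximate, with additive error $\delta$, the value
\[
\OptSep{Q}=\max\{\ip{Q}{\rho}:\rho\in\mathrm{SepD}(\A_1\otimes\cdots\otimes\A_k)\}.
\]
\end{problem}

If $-Q$ is a Hamiltonian, Problem~\ref{prob:opt} asks for its mean-field ground energy. If $Q$ is the accepting operator of a verifier, it asks for the best acceptance probability with $k$ unentangled proofs, the quantity that defines $\QMA(k)$~\cite{ABD+09}. Harrow and Montanaro~\cite{HM13} give many further equivalent formulations.

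Shi and Wu~\cite{SW11} showed that the problem is tractable when $Q$ has a short expression. They call $Q$ \emph{$(M,\vec w)$-decomposable} if
\begin{equation}\label{eqn:decomp}
Q=\sum_{i=1}^M Q^1_i\otimes\cdots\otimes Q^k_i,\qquad \opnorm{Q^t_i}\le w_t .
\end{equation}
Let $W=w_1\cdots w_k$. Given the decomposition, their main theorem solves Problem~\ref{prob:opt} in time
\begin{equation}\label{eqn:SW}
\bigl(O(kMW/\delta)\bigr)^{2(k-1)M}\times\poly(d,M,k,W,1/\delta)
\end{equation}
by enumerating an $\epsilon$-net of expectation values for each of $k-1$ parties. Later work obtained multiplicative approximations from such nets, with an exponent that is still linear in the rank~\cite{BKS14,BH15}.

Other structure in $Q$ has been exploited as well. For a fixed number of parties there are quasi-polynomial algorithms for one-way LOCC measurements~\cite{BCY11,BH13,BH15} and, recently, for general LOCC measurements (see~\cite{BR26}). Polynomial time suffices at constant error when the Frobenius norm of $Q$ is bounded~\cite{SW11,Mal26,JWX26}; see also~\cite{BM26} for multipartite separability. For unstructured bipartite measurements, Barak, Kothari and Steurer~\cite{BKS17} achieved time $\exp(\tilde O(\sqrt d))$ under perfect completeness, and the dependence on the gap was improved in~\cite{AHR26}. Jeronimo, Wu and Xu~\cite{JWX26} removed the completeness assumption by means of an optimal de Finetti theorem. None of these running times is stated in terms of $M$.

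\head{Hardness result.}
Problem~\ref{prob:opt} is NP-hard at inverse polynomial precision, already for two parties~\cite{Gur03,Gha10}. At constant precision, lower bounds come from short unentangled proofs for 3SAT~\cite{ABD+09,CD10,HM13} together with the Exponential Time Hypothesis (ETH). These results do not determine the right exponent in~(\ref{eqn:SW}).

\head{Our contributions.}
We give two deterministic algorithms with smaller exponents than~(\ref{eqn:SW}), and a lower bound for each.

\vspace{2mm}\noindent\textbf{1.}
Our main result replaces the exponent by its square root. Say that $Q$ has \emph{local rank} at most $M$ if its operator Schmidt rank between any one party and the remaining parties is at most $M$. Every $Q$ of the form~(\ref{eqn:decomp}) has this property. For $k\ge3$ the property is much weaker, since a generic operator of local rank $M$ needs at least $M^{k-1}/k$ product terms, by counting parameters.

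\begin{theorem}[Informal. See Section~\ref{sec:main}]\label{thm:inf1}
If $\opnorm{Q}\le1$ and $Q$ has local rank at most $M$, then Problem~\ref{prob:opt} can be solved in time $D^{O(\sqrt{kM}/\delta)}$, where $D=d^k$. No decomposition of $Q$ is needed as input.
\end{theorem}

For fixed $k$ and $\delta$ the running time is $\exp(O(\sqrt M\log d))$. This is smaller than both~(\ref{eqn:SW}) and the bound of~\cite{JWX26} throughout the range $\log^2 d\ll M\ll d$. For instance, when $M=\sqrt d$ and $W=1$, both earlier bounds are $\exp(\tilde O(d^{1/2}))$ and ours is $\exp(\tilde O(d^{1/4}))$.

The algorithm is the symmetric extension relaxation~\cite{DPS04}, with $N$ copies of every party. We prove that its error is at most $8\sqrt{(k-1)M}/N$ in every dimension. The analysis uses the \emph{argmax rounding} of~\cite{JWX26}, which tests an eigenvalue equation against the product vector closest to the eigenvector. That idea has also given dimension-free bounds for product measurements~\cite{GJL+26}. For $k=2$, a bound of our form can be obtained by keeping track of the rank in the second-order perturbation argument of~\cite{JWX26}. With more parties, terms of higher order appear. Higher marginals are handled in~\cite{JWX26} through a symmetry test, but such a test does not have low rank.

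We avoid the perturbative expansion altogether. We apply the argmax choice to the operator $(I+\eta Q)^{\otimes N}$ for a small $\eta$. It sends the $N$th power of a product vector to the $N$th power of a vector that occupies only $M+1$ dimensions of each party. A Gaussian integral then splits off the parties of this vector one by one, at a cost of $e^{9M/N}$ each.

Because the error is dimension-free, it also applies to proof systems. Shi and Wu proved a PSPACE upper bound for two proofs and $O(\log n)$ coupling gates in total. We obtain the following.

\begin{corollary}[Informal. See Section~\ref{sec:QMA}]
Polynomially many unentangled proofs, each coupled to the rest of the verifier by $O(\log n)$ gates, have exactly the power of $\QMA$.
\end{corollary}

\noindent\textbf{2.}
Theorem~\ref{thm:inf1} does not help when $\delta$ or $M$ is very small, or when $k$ is large. Our second algorithm keeps the hypotheses and the form of~(\ref{eqn:SW}), and removes $k$ from the exponent.

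\begin{theorem}[Informal. See Section~\ref{sec:net}]\label{thm:inf2}
Given a decomposition~(\ref{eqn:decomp}), Problem~\ref{prob:opt} can be solved in time $(O(kMW/\delta))^{2M}$, up to polynomial factors. For $k=2$ the exponent is $M$.
\end{theorem}

So the time is polynomial for constant $M$, and quasi-polynomial for polylogarithmic $M$, with any number of parties. The bound~(\ref{eqn:SW}) needs the same conditions on $kM$. The algorithm combines two known ideas: dynamic programming along the parties, as used for spin chains~\cite{AAI10,SC10}, and the approximation of a convex hull by nearest points~\cite{Dud74,BI75,AHV04,Cha06}.

\vspace{2mm}\noindent\textbf{3.}
Neither exponent can be improved by much in general.

\begin{theorem}[Informal. See Section~\ref{sec:hard}]
Assume ETH and let $\epsilon>0$. The running time in Theorem~\ref{thm:inf1} cannot be lowered to $D^{O((kM)^{1/2-\epsilon})}$, nor to $\exp(O((kM)^{1-\epsilon}))\poly(D)$, even for $\delta=1/10$. The exponent in Theorem~\ref{thm:inf2} cannot be lowered to $o(M)$.
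\end{theorem}

\head{Open problems.}
The hard instances for Theorem~\ref{thm:inf1} have $k\approx M$, and only their local rank is small. We do not claim that $\sqrt M$ is optimal for a fixed number of parties, and we leave the right power of $M$ in that case open. We also do not know whether $O(\sqrt M/\delta)$ copies suffice, independently of $k$, for operators of the form~(\ref{eqn:decomp}).

\head{Organizations:}
Section~\ref{sec:sym} proves an inequality on symmetric subspaces, from which Section~\ref{sec:main} derives the main algorithm. Section~\ref{sec:QMA} applies the result to $\QMA(k)$. The second algorithm is in Section~\ref{sec:net}, and the lower bounds are in Section~\ref{sec:hard}. One scalar estimate is deferred to Appendix~\ref{app:scalar}.

\head{Notations:}
All spaces are finite-dimensional complex Hilbert spaces, and $\A=\A_1\otimes\cdots\otimes\A_k$. Inner products are linear in the second argument, and $\ip{X}{Y}=\tr(X^*Y)$ for operators. The Euclidean norm is $\norm{\cdot}$ and the operator norm is $\opnorm{\cdot}$. The set of density operators on $\X$ is $\density{\X}$. A \emph{product vector} has the form $u=u_1\otimes\cdots\otimes u_k$. By convexity, $\OptSep{Q}$ is the maximum of $\ip{u}{Qu}$ over unit product vectors. Input numbers have rational real and imaginary parts, and $\tilde O$ hides polylogarithmic factors.

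\section{Symmetric Subspaces}\label{sec:sym}

Fix $N\ge1$ and identify $\A^{\otimes N}$ with $\A_1^{\otimes N}\otimes\cdots\otimes\A_k^{\otimes N}$.

\begin{definition}
Let $P_t$ be the average of the $N!$ operators that permute the copies of $\A_t$ and leave the other parties in place. The \emph{locally symmetric subspace} $\Sy_N$ is the range of the projector $P=P_1\cdots P_k$.
\end{definition}

The symmetric subspace of $\A_t^{\otimes N}$ is spanned by the vectors $u_t^{\otimes N}$. Hence $\Sy_N$ is spanned by the vectors $u^{\otimes N}$ with $u$ a product vector. For $\psi\in\Sy_N$ and $z\in\A$, define
\[
F_\psi(z)=\ip{\psi}{z^{\otimes N}},\qquad
\mu(\psi)=\max\{|F_\psi(u)|:u\text{ is a unit product vector}\}.
\]
Thus $\mu(\psi)>0$ if $\psi\ne0$. In this section we bound $F_\psi$ on entangled vectors in terms of $\mu(\psi)$.

\subsection*{Splitting off one party}

For $\sigma=(\sigma_0,\ldots,\sigma_m)$, let
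\[
h_N(\sigma)=\sum_{n_0+\cdots+n_m=N}\sigma_0^{n_0}\cdots\sigma_m^{n_m}
\]
be the complete homogeneous symmetric polynomial of degree $N$. The first lemma is a form of Wick's formula.

\begin{lemma}\label{lm:gauss}
Let $z=\sum_{j=0}^m\sigma_j\,a_j\otimes b_j$ be a Schmidt decomposition in $\X\otimes\Y$, and let $P_\X$ symmetrize the $N$ copies of $\X$. For independent standard complex Gaussians $\xi_0,\ldots,\xi_m$, put
\[
a=\sum_j\xi_j\sqrt{\sigma_j}\,a_j,\qquad b=\sum_j\overline{\xi_j}\sqrt{\sigma_j}\,b_j .
\]
Then
\[
P_\X\,z^{\otimes N}=\frac1{N!}\,\E\,(a\otimes b)^{\otimes N}
\qquad\text{and}\qquad
\frac1{N!}\,\E\,\norm{a}^N\norm{b}^N=h_N(\sigma).
\]
\end{lemma}

\begin{proof}
The moment $\E\,\xi_j^{\,n}\overline{\xi_j}^{\,n'}$ equals $n!$ if $n=n'$ and $0$ otherwise. Therefore $\E\,\xi_{i_1}\cdots\xi_{i_N}\overline{\xi_{j_1}}\cdots\overline{\xi_{j_N}}$ is the number of permutations $\pi$ with $i_l=j_{\pi(l)}$ for all $l$. Expanding the tensor power gives
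\[
\E\,(a\otimes b)^{\otimes N}
=\sum_\pi\sum_{j_1,\ldots,j_N}\ \bigotimes_{l=1}^N\bigl(\sigma_{j_l}\,a_{j_{\pi(l)}}\otimes b_{j_l}\bigr)
=N!\,P_\X\,z^{\otimes N}.
\]
Next, $\norm{a}^2=\norm{b}^2=\sum_j\sigma_j|\xi_j|^2$. By the multinomial theorem,
\[
\E\Bigl(\sum_j\sigma_j|\xi_j|^2\Bigr)^N
=\sum_{n_0+\cdots+n_m=N}\frac{N!}{n_0!\cdots n_m!}\prod_j\sigma_j^{n_j}n_j!
=N!\,h_N(\sigma).\qedhere
\]
\end{proof}

The trivial bound $h_N(\sigma)\le(\sum_j\sigma_j)^N$ can exceed $\norm{\sigma}^N$ by a factor $(m+1)^{N/2}$. The true loss is far smaller. The following estimate is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lm:scalar}
For all $\sigma_0,\ldots,\sigma_m\ge0$ and $N\ge1$, we have $h_N(\sigma)\le e^{9m/N}\norm{\sigma}^N$.
\end{lemma}

\subsection*{Splitting off all parties}

The random vector $b$ in Lemma~\ref{lm:gauss} stays in $\Y$. So the splitting can be repeated without increasing the number of dimensions used by any party.

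\begin{theorem}\label{thm:compare}
Let $\V_t\subseteq\A_t$ be subspaces of dimension at most $M+1$. For all $\psi\in\Sy_N$ and $z\in\V_1\otimes\cdots\otimes\V_k$,
\[
|F_\psi(z)|\le e^{9(k-1)M/N}\,\mu(\psi)\,\norm{z}^N .
\]
\end{theorem}

\begin{proof}
We prove the following by downward induction on $t=k,\ldots,1$. If $x$ is a product vector of the first $t-1$ parties and $z\in\V_t\otimes\cdots\otimes\V_k$, then
\begin{equation}\label{eqn:induct}
|F_\psi(x\otimes z)|\le e^{9(k-t)M/N}\,\mu(\psi)\,\norm{x}^N\norm{z}^N .
\end{equation}
The case $t=1$, with $x$ the scalar $1$, is the theorem.

For $t=k$ the vector $x\otimes z$ is a product vector, and~(\ref{eqn:induct}) follows from the definition of $\mu(\psi)$. Let $t<k$. Take a Schmidt decomposition of $z$ between $\X=\V_t$ and $\Y=\V_{t+1}\otimes\cdots\otimes\V_k$. It has at most $M+1$ terms, and its coefficients satisfy $\norm{\sigma}=\norm{z}$. Since $P_t\psi=\psi$, Lemma~\ref{lm:gauss} gives
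\[
F_\psi(x\otimes z)=\ip{\psi}{P_t(x\otimes z)^{\otimes N}}=\frac1{N!}\,\E\,F_\psi(x\otimes a\otimes b).
\]
Here $x\otimes a$ is a product vector of the first $t$ parties and $b\in\Y$. The induction hypothesis and the second identity of Lemma~\ref{lm:gauss} yield
\[
|F_\psi(x\otimes z)|\le e^{9(k-t-1)M/N}\,\mu(\psi)\,\norm{x}^N\,h_N(\sigma).
\]
Lemma~\ref{lm:scalar} now gives~(\ref{eqn:induct}).
\end{proof}

\noindent\textbf{Remarks.}
The loss per copy in Theorem~\ref{thm:compare} is $\exp(9(k-1)M/N^2)$. It is close to $1$ once $N\gg\sqrt{kM}$, and this is the source of the square root. Projections of tensor powers onto $\Sy_N$ have been used for entanglement detection~\cite{FBR+26} and for product testing~\cite{HM13,BHN26}, and the polynomials $h_N$ also appear in~\cite{BHN26}.

\section{The Main Algorithm}\label{sec:main}

We first state the assumption on $Q$ formally.

\begin{definition}
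An operator $Q$ over $\A$ has \emph{local rank} at most $M$ if, for each $t$, one can write $Q=\sum_{i=1}^M X^t_i\otimes Y^t_i$, where $X^t_i$ acts on $\A_t$ and $Y^t_i$ acts jointly on the other parties.
\end{definition}

No bound is imposed on the norms of the factors. For a given $t$, the least possible number of terms is the rank of the $d^2\times d^{2(k-1)}$ matrix obtained by rearranging the entries of $Q$. So the local rank can be computed in polynomial time.

For an operator $G$ over $\A$, let $G^{(j)}$ denote $G$ acting on the $j$th factor of $\A^{\otimes N}$. The value of the symmetric extension relaxation is
\[
\Lambda_N(Q)=\max\{\ip{\phi}{Q^{(1)}\phi}:\phi\in\Sy_N,\ \norm{\phi}=1\}.
\]

\begin{figure}[t]
\noindent\hrulefill
\begin{enumerate}
\item Compute the local rank $M$ of $Q$, and return $0$ if $M=0$. Set $N=\lceil16\sqrt{(k-1)M}/\delta\rceil$.
\item Form the matrix $H=P\,(I+Q)^{(1)}P$ over $\A^{\otimes N}$.
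\item Compute the largest eigenvalue of $H$ with additive error $\delta/2$, subtract $1$, and return the result.
\end{enumerate}
\noindent\hrulefill
\caption{The main algorithm, for $\opnorm{Q}\le1$.}\label{fig:main}
\end{figure}

\begin{theorem}\label{thm:main}
Let $Q$ be a Hermitian operator over $\A_1\otimes\cdots\otimes\A_k$ of local rank at most $M$, where $M\ge1$. For every $N\ge1$,
\begin{equation}\label{eqn:main}
\OptSep{Q}\le\Lambda_N(Q)\le\OptSep{Q}+\frac{8\sqrt{(k-1)M}}{N}\,\opnorm{Q}.
\end{equation}
If $\opnorm{Q}\le1$ and $0<\delta\le1$, the algorithm in Fig.~\ref{fig:main} solves Problem~\ref{prob:opt}. Its running time is $D^{O(\sqrt{kM}/\delta)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
The first inequality follows by taking $\phi=u^{\otimes N}$ for an optimal product vector $u$. For the second, it suffices by scaling to treat $\opnorm{Q}=1$. Write $\omega=\OptSep{Q}$, $\Lambda=\Lambda_N(Q)$ and $R=(k-1)M$, and set $\eta=2\sqrt R/N$. If $\eta>1/2$, then $8\sqrt R/N>2\ge\Lambda-\omega$ and we are done. So assume $\eta\le1/2$. Let $\lambda$ be the largest eigenvalue of the positive semidefinite operator
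\[
T=P\,(I+\eta Q)^{\otimes N}P .
\]
We bound $\lambda$ from below in terms of $\Lambda$, and from above in terms of $\omega$.

For the lower bound, let $G=\ln(I+\eta Q)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $G\succeq\eta Q-\eta^2I$. Let $\phi$ attain $\Lambda$. It is invariant under permutations of the $N$ factors of $\A^{\otimes N}$, so $\ip{\phi}{G^{(j)}\phi}\ge\eta\Lambda-\eta^2$ for every $j$. Jensen's inequality, applied in an eigenbasis of $\sum_jG^{(j)}$, gives
\begin{equation}\label{eqn:lower}
\lambda\ge\Bigl\langle\phi,\exp\Bigl(\sum_{j=1}^NG^{(j)}\Bigr)\phi\Bigr\rangle
\ge\exp\bigl(N(\eta\Lambda-\eta^2)\bigr).
\end{equation}

For the upper bound, let $\psi$ be an eigenvector of $T$ with eigenvalue $\lambda$. It lies in $\Sy_N$ because $\lambda>0$. Choose a unit product vector $u=u_1\otimes\cdots\otimes u_k$ with $|F_\psi(u)|=\mu(\psi)$, and put $z=(I+\eta Q)u$. Both $\psi$ and $u^{\otimes N}$ are fixed by $P$, so
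\begin{equation}\label{eqn:eigen}
\lambda F_\psi(u)=\ip{T\psi}{u^{\otimes N}}=\ip{\psi}{(I+\eta Q)^{\otimes N}u^{\otimes N}}=F_\psi(z).
\end{equation}
For each $t$ let
\[
\V_t=\operatorname{span}\{u_t,\,X^t_1u_t,\ldots,X^t_Mu_t\}.
\]
The expression $Q=\sum_iX^t_i\otimes Y^t_i$ shows that $z$ is unchanged when party $t$ is projected onto $\V_t$. This holds for every $t$, so $z\in\V_1\otimes\cdots\otimes\V_k$. Moreover,
\[
\norm{z}^2=1+2\eta\ip{u}{Qu}+\eta^2\norm{Qu}^2\le1+2\eta\omega+\eta^2\le\exp(2\eta\omega+\eta^2).
\]
Take absolute values in~(\ref{eqn:eigen}), apply Theorem~\ref{thm:compare}, and divide by $\mu(\psi)>0$. We obtain
\begin{equation}\label{eqn:upper}
\lambda\le e^{9R/N}\norm{z}^N\le\exp\Bigl(\frac{9R}{N}+N\eta\omega+\frac{N\eta^2}{2}\Bigr).
\end{equation}
Comparing~(\ref{eqn:lower}) with~(\ref{eqn:upper}) gives
\[
\Lambda-\omega\le\frac{3\eta}{2}+\frac{9R}{\eta N^2}=\frac{15}{2}\cdot\frac{\sqrt R}{N},
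\]
which proves~(\ref{eqn:main}).

We turn to the algorithm. Since $I+Q\succeq0$, the largest eigenvalue of $H$ is $1+\Lambda_N(Q)$. By~(\ref{eqn:main}) and the choice of $N$, the value $\Lambda_N(Q)$ is within $\delta/2$ of $\OptSep{Q}$. Hence the total error is at most $\delta$.

It remains to bound the running time. Index the standard basis of $\A_t^{\otimes N}$ by strings. The $(x,y)$ entry of the symmetrizer is zero unless $y$ is a rearrangement of $x$, and in that case it is the reciprocal of the number of distinct rearrangements. So the $D^N\times D^N$ matrix $H$ can be written down, and its largest eigenvalue approximated, in time polynomial in $D^N$ and the input length.
\end{proof}

\noindent\textbf{Remarks.}
First, one may always take $\V_t=\A_t$ in the proof, so~(\ref{eqn:main}) also holds for every Hermitian $Q$ with $d-1$ in place of $M$. For $k=2$ this recovers the balanced case of~\cite[Theorem 1.4]{JWX26}, with a worse constant.

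Second, $\Lambda_N$ and $\mathrm{OptSep}$ are both $1$-Lipschitz in the operator norm. Suppose that $Q$ is within $\epsilon$ of a Hermitian operator of norm at most $1$ and local rank at most $M$. Then $\Lambda_N(Q)$ has error at most $2\epsilon+8\sqrt{(k-1)M}/N$, and the approximating operator need not be known.

Third, this relaxation needs $\Omega(\sqrt M)$ copies already for two parties, as the standard antisymmetric example shows (see~\cite{CKMR07}). Let $\A_1=\A_2=\complex^m\otimes\complex^m$, and let $-Q$ swap the first factor of $\A_1$ with that of $\A_2$. Then $M=m^2$ and $\OptSep{Q}=0$. If $2N\le m$, there is an antisymmetric unit vector $\alpha\in(\complex^m)^{\otimes2N}$. Placing one copy of $\alpha$ on the first factors and another on the second factors shows that $\Lambda_N(Q)=1$.

\section{Simulation of a variant of QMA($k$)}\label{sec:QMA}

Consider a polynomial-time uniform verifier built from single-qubit gates and CNOT gates. Its qubits are divided into $k+1$ registers. For $t=1,\ldots,k$, register $t$ holds the proof $\A_t$ and any number of ancillas. The last register holds further ancillas, including the output qubit. All ancillas start in the state $\ket0$. A gate \emph{crosses} register $t$ if it acts on one qubit inside that register and one outside it.

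\begin{definition}
A promise problem is in $\QMA(k)[r]$ if it has such a verifier in which each of the registers $1,\ldots,k$ is crossed by at most $r(n)$ gates, and whose accepting operator $Q_x$ satisfies the following.
\begin{itemize}
\item Completeness: $\OptSep{Q_x}\ge2/3$ for every yes-instance $x$.
\item Soundness: $\OptSep{Q_x}\le1/3$ for every no-instance $x$.
\end{itemize}
\end{definition}

The class $\QMA(2)[\poly(n),O(\log n)]$ of~\cite{SW11} bounds the total number of crossing gates, so it is contained in $\QMA(2)[O(\log n)]$.

\begin{lemma}\label{lm:gates}
The accepting operator of a $\QMA(k)[r]$ verifier has local rank at most $4^r$.
\end{lemma}

\begin{proof}
We apply the gate count of~\cite{SW11} to one register at a time. A CNOT gate is a sum of two product operators. So for each $t$ the circuit is $\sum_{j=1}^{2^r}A_j\otimes B_j$, with $A_j$ on register $t$ and $B_j$ on the other registers. Let $\Pi$ project onto the accepting value of the output qubit. Then
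\[
Q_x=\sum_{j,j'}\bra{\vec0}A_j^*A_{j'}\ket{\vec0}\otimes\bra{\vec0}B_j^*\Pi B_{j'}\ket{\vec0},
\]
where $\ket{\vec0}$ is the initial state of the relevant ancillas.
\end{proof}

\begin{corollary}
$\QMA(k)[O(\log n)]=\QMA$ for every polynomially bounded $k\ge2$.
\end{corollary}

\begin{proof}
A $\QMA$ verifier can be run inside register $1$, and one CNOT gate copies out its answer. This proves one inclusion.

For the other we use the usual sampling protocol (see, e.g.,~\cite{BR26}). Let $N$ be the least power of two with $N\ge48\cdot2^r\sqrt k$, which is polynomial in $n$. A single prover sends a state $\rho$ on $\A^{\otimes N}$. The verifier picks one of the $N$ copies of each $\A_t$, uniformly and independently, and runs the original circuit on the chosen copies. Sending $N$ copies of the honest proofs gives completeness $2/3$.

To prove soundness, let $U$ range over the matrices that permute the copies of each party separately, and let $\bar\rho$ be the average of $U\rho U^*$. The acceptance probability is $\ip{Q_x^{(1)}}{\bar\rho}$. Each $U$ is real and commutes with $\sqrt{\bar\rho}$. Hence the purification $\sum_y\sqrt{\bar\rho}\,\ket y\otimes\ket y$ is fixed by each $U\otimes U$. In other words, it lies in the locally symmetric subspace of the doubled parties $\A_t\otimes\A_t'$. For these parties, $Q_x\otimes I$ has the same local rank and the same separable optimum as $Q_x$. By Theorem~\ref{thm:main} and Lemma~\ref{lm:gates}, a no-instance is accepted with probability at most
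\[
\Lambda_N(Q_x\otimes I)\le\frac13+\frac{8\cdot2^r\sqrt k}{N}\le\frac12 .
\]
Standard error reduction for $\QMA$ finishes the proof.
\end{proof}

\noindent\textbf{Remarks.}
The number of copies does not depend on the length of the proofs. An earlier collapse of a similar kind is due to Chailloux and Sattath~\cite{CS12}, who placed the separable local Hamiltonian problem in $\QMA$ by having the prover certify local expectation values.

\section{An algorithm with running time exponential in $M$ only}\label{sec:net}

In this section a decomposition~(\ref{eqn:decomp}) is part of the input. We assume $0<\delta\le MW$, since otherwise $0$ is a valid answer. Divide each $Q^t_i$ by $w_t$. All factors then have norm at most $1$, and the required precision becomes $\delta/W$.

Let $\disc$ be the closed unit disc in $\complex$, and let $\circ$ denote the coordinatewise product. As in~\cite{SW11}, a state $\rho$ of party $t$ matters only through the vector
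\[
q_t(\rho)=\bigl(\tr(Q^t_1\rho),\ldots,\tr(Q^t_M\rho)\bigr)\in\disc^M .
\]
The objective is the sum of the coordinates of $q_1(\rho_1)\circ\cdots\circ q_k(\rho_k)$. So the first $t$ parties matter only through the product of their vectors, which is a single point of $\disc^M$. The objective is linear in this point, and therefore it is enough to approximate the convex hull of the attainable points. A grid whose mesh is about the square root of the error achieves this. Put
\[
L=\bigl\lceil\sqrt{kMW/\delta}\,\bigr\rceil,\qquad \gamma=\frac{M}{2L^2}\le\frac{\delta}{2kW}.
\]
Let $\R\subseteq\complex^M$ consist of the points whose real and imaginary parts are multiples of $1/L$ in $[-2,2]$. Then
\[
|\R|=(4L+1)^{2M}\le(81kMW/\delta)^M,
\]
and every point of $2\disc^M$ is within squared distance $2M/(2L)^2=\gamma$ of $\R$. The next lemma is a version of the construction of Dudley, Bronshtein and Ivanov~\cite{Dud74,BI75}; see also~\cite{AHV04,Cha06}.

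\begin{lemma}\label{lm:kernel}
Let $\N\subseteq X\subseteq\disc^M$. Suppose that for every $y\in\R$ there is $s\in\N$ with $\norm{y-s}^2\le\inf_{x\in X}\norm{y-x}^2+\gamma$. Then for all $x\in X$ and $c\in\disc^M$ there is $s\in\N$ with
\[
\Rep\sum_ic_is_i\ge\Rep\sum_ic_ix_i-\gamma .
\]
\end{lemma}

\begin{proof}
Choose $y=x+\bar c+e\in\R$ with $\norm{e}^2\le\gamma$. Let $s$ be the point provided for $y$, and put $v=x-s$. Then $\norm{\bar c+e+v}^2\le\norm{\bar c+e}^2+\gamma$. Expanding the left side gives
\[
2\Rep\sum_ic_iv_i\le\gamma-2\Rep\ip{e}{v}-\norm{v}^2\le\gamma+\norm{e}^2\le2\gamma.\qedhere
\]
\end{proof}

\begin{figure}[t]
\noindent\hrulefill
\begin{enumerate}
\item Let $\N_0=\{(1,\ldots,1)\}$.
\item For $t=1,\ldots,k-1$, build a set $\N_t$ by doing the following for each $y\in\R$.
\begin{enumerate}
\item For each $s\in\N_{t-1}$, find $\rho\in\density{\A_t}$ that minimizes $\norm{y-s\circ q_t(\rho)}^2$ up to additive error $\gamma$.
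\item Among the points $s\circ q_t(\rho)$ so obtained, add one closest to $y$ to $\N_t$.
\end{enumerate}
\item For each $s\in\N_{k-1}$, compute the largest eigenvalue of $\sum_is_iQ^k_i$ with additive error $\gamma$. Return $W$ times the largest value found.
\end{enumerate}
\noindent\hrulefill
\caption{The second algorithm, stated for the normalized factors.}\label{fig:net}
\end{figure}

\begin{theorem}\label{thm:net}
Let $Q$ be Hermitian and $(M,\vec w)$-decomposable, and let $0<\delta\le MW$. Given the decomposition, the algorithm in Fig.~\ref{fig:net} solves Problem~\ref{prob:opt}. Up to a factor polynomial in the input length, its running time is
\[
(81kMW/\delta)^{\min\{k-1,\,2\}\,M}.
\]
\end{theorem}

\begin{proof}
We begin with correctness. Let $\omega$ be the optimum of the normalized instance $Q/W$. Every $s\in\N_{k-1}$ equals $q_1(\rho_1)\circ\cdots\circ q_{k-1}(\rho_{k-1})$ for some states $\rho_1,\ldots,\rho_{k-1}$. Thus $\sum_is_iQ^k_i$ is the partial expectation of $Q/W$ in these states. It is Hermitian, and its largest eigenvalue is at most $\omega$.

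Conversely, let $\rho_1^\star\otimes\cdots\otimes\rho_k^\star$ be optimal, and put $c^t=q_{t+1}(\rho^\star_{t+1})\circ\cdots\circ q_k(\rho_k^\star)\in\disc^M$. We claim that for $0\le t\le k-1$ there is $s^t\in\N_t$ with
\[
\Rep\sum_ic^t_is^t_i\ge\omega-t\gamma .
\]
For $t=0$ equality holds. For $t\ge1$, Step 2 ensures that $\N_t$ satisfies the hypothesis of Lemma~\ref{lm:kernel} for the set
\[
X=\{s\circ q_t(\rho):s\in\N_{t-1},\ \rho\in\density{\A_t}\}.
\]
The point $x=s^{t-1}\circ q_t(\rho_t^\star)$ belongs to $X$, and $\sum_ic^t_ix_i=\sum_ic^{t-1}_is^{t-1}_i$. So the lemma supplies $s^t$. For $t=k-1$, the claim says that $\sum_is^{k-1}_iQ^k_i$ has expectation at least $\omega-(k-1)\gamma$ in the state $\rho_k^\star$. Including the error of Step 3, the output is within $Wk\gamma\le\delta$ of $\OptSep{Q}$.

For the running time, note that $|\N_0|=1$ and $|\N_t|\le|\R|$. So there are at most $|\R|+(k-2)|\R|^2$ minimizations and $|\R|$ eigenvalue computations. Each minimization is of a convex quadratic function over density operators, and takes polynomial time by the ellipsoid method~\cite{GLS93}. The function is $O(M)$-Lipschitz in the trace norm. We can therefore solve to error $\gamma/2$ and round the answer to a density operator whose entries have a common denominator of size $\poly(d,M,1/\gamma)$. Each stored point is a product of fewer than $k$ vectors $q_t(\rho)$ with such $\rho$, so all numbers have polynomial length.
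\end{proof}

\noindent\textbf{Remarks.}
If the states $\rho$ are stored along with the points of $\N_t$, the algorithm also outputs a nearly optimal product state. Unlike the enumeration in~\cite{SW11}, it uses space exponential in $M$.

\section{Lower bounds on the exponents}\label{sec:hard}

By the sparsification lemma~\cite{IPZ01}, ETH implies that for some $c>0$ no deterministic algorithm decides 3SAT instances with $n$ clauses in time $2^{cn}\poly(n)$. We also use the quasi-linear PCP theorem, in its standard form for constraint graphs of bounded degree.

\begin{fact}[\cite{Din07}]
There are constants $K,\Delta\in\mathbb{N}$ and $\alpha>0$, and a polynomial-time reduction with the following properties. It maps a 3SAT instance with $n$ clauses to a simple graph with $\nu=\tilde O(n)$ vertices and maximum degree at most $\Delta$. Each edge carries a constraint on the colors of its endpoints, which range over $\{1,\ldots,K\}$. If the instance is satisfiable, some coloring satisfies every edge. Otherwise every coloring violates at least $\alpha\nu$ edges.
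\end{fact}

In the next statement, the running time of Theorem~\ref{thm:main} corresponds to $a=1/2$ and $b=1$.

\begin{theorem}\label{thm:hard1}
Assume ETH, and let $a,b\ge0$ satisfy $2a+b<2$. No algorithm solves Problem~\ref{prob:opt} with $\delta=1/10$, for all $0\preceq Q\preceq I$, in time $\exp(O((kM)^a(\log D)^b))$ times a polynomial in the input length. Here $M$ is the local rank of $Q$.
\end{theorem}

\begin{proof}
We adapt the protocol of Chen and Drucker~\cite{CD10}, which builds on~\cite{ABD+09}. In their protocol every proof describes the whole coloring. Here each party describes only $\tilde O(\sqrt n)$ vertices, which keeps the local rank small.

Take the graph from the Fact. By passing to disjoint copies we may assume $\nu\ge n$. Let
\[
\ell=\lceil K\ln(100\nu)\rceil,\qquad g=\Bigl\lfloor\frac{\sqrt{\alpha\nu/\Delta}}{4K\ell}\Bigr\rfloor,
\]
so that $g\ge1$ for large $n$. Partition the vertices greedily into at most $\Delta+1$ independent sets. Cut each of these into \emph{blocks} of size $g$, filling up its last block with new isolated vertices. There are at most $\min\{\nu,\ \nu/g+\Delta+1\}$ blocks, and no edge lies inside a block.

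Assign $\ell$ parties to each block. The space of a party is $\complex^g\otimes\complex^K$, with basis vectors $\ket{v,c}$ for $v$ in its block and $c$ a color. Let $\ket{e_g}$ and $\ket{e_K}$ be the uniform superpositions in the two factors, and define the projectors
\[
E=I\otimes\proj{e_K},\qquad \Pi=I-(I-\proj{e_g})\otimes\proj{e_K}.
\]
Consider two tests.
\begin{enumerate}
\item Every party measures $\{E,I-E\}$. Accept if, in each block, some party obtains $E$.
\item Every party measures in the basis $\ket{v,c}$. Accept unless two outcomes violate an edge.
\end{enumerate}
Let $T_1,T_2$ be the accepting projectors, and set
\[
Q=\tfrac12\,\Pi^{\otimes k}(T_1+T_2)\,\Pi^{\otimes k}.
\]
Then $0\preceq Q\preceq I$, and $Q$ has rational entries. On any one party, $Q$ involves only the operators $\Pi E\Pi$ and $\Pi\proj{v,c}\Pi$. So $M\le gK+1$. It follows that
\[
k=\tilde O(\sqrt n),\qquad kM=\tilde O(n),\qquad\log D=\tilde O(\sqrt n),
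\]
and $Q$ can be written down in time $\exp(\tilde O(\sqrt n))$.

Suppose that a coloring $(c_v)$ satisfies every edge. Give each party the vector $u=g^{-1/2}\sum_v\ket{v,c_v}$. Then $Eu=K^{-1/2}\ket{e_g}\ket{e_K}$, so $\Pi u=u$ and the outcome $E$ has probability $1/K$. The first test fails with probability at most $\nu(1-1/K)^\ell\le1/100$, and the second never fails. Hence $\OptSep{Q}\ge0.995$.

Now suppose that the instance is unsatisfiable. We show that $\OptSep{Q}\le3/4$. Since $T_1+T_2\succeq0$, it suffices to consider products of unit vectors in the range of $\Pi$. We may assume that the first test accepts with probability at least $1/2$. By the union bound, each block then has a party whose vector $u$ satisfies $\norm{Eu}^2\ge1/(2\ell)$. Call one such party the \emph{leader} of the block.

As $\Pi u=u$, the vector $Eu$ is a multiple of $\ket{e_g}\ket{e_K}$. Also $E$ commutes with $\proj v\otimes I$. So for every vertex $v$ of the block,
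\[
\norm{(\proj v\otimes I)u}^2\ge\norm{(\proj v\otimes I)Eu}^2\ge\frac1{2\ell g}.
\]
Thus there is a color $c_v$ such that the leader obtains $(v,c_v)$ in the second test with probability at least
\[
p=\frac1{2K\ell g}\ge2\sqrt{\frac{\Delta}{\alpha\nu}} .
\]
The coloring $(c_v)$ violates at least $\alpha\nu$ edges, and these contain a matching of size at least $\alpha\nu/(2\Delta)$. Let $Z$ count the edges $\{v,v'\}$ of this matching for which the two leaders obtain $(v,c_v)$ and $(v',c_{v'})$. The two leaders are distinct, so $\E Z\ge p^2\alpha\nu/(2\Delta)\ge2$.

If two edges of the matching meet a common block, their events are disjoint, because a leader reports only one vertex. Otherwise their events are independent. Therefore $\operatorname{Var}Z\le\E Z$, and Chebyshev's inequality gives $\Pr[Z=0]\le1/\E Z\le1/2$. The second test rejects when $Z>0$. This proves $\OptSep{Q}\le3/4$.

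An approximation with error $1/10$ separates the two cases. An algorithm as in the statement would thus decide 3SAT in time $\exp(\tilde O(n^{a+b/2}+\sqrt n))=2^{o(n)}$, contradicting ETH.
\end{proof}

The second lower bound uses the usual packing of constraints into the digits of an integer. Related encodings give NP-hardness for finding an extreme entry of a low-rank tensor~\cite{SKK22}.

\begin{theorem}\label{thm:hard2}
Assume ETH. There is $c>0$ such that the following holds for every fixed even $M\ge2$. No algorithm solves Problem~\ref{prob:opt}, given a decomposition~(\ref{eqn:decomp}) with $d=2$ and $W=1$, in time $(1/\delta)^{cM}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
The reduction from 3SAT to 1-in-3-SAT has linear size~\cite{Sch78}. So for some $c_0>0$, instances of 1-in-3-SAT with $m$ clauses and $k\le3m$ variables cannot be decided in time $2^{c_0m}\poly(m)$.

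Split the clauses into $M/2$ groups of size at most $b=\lceil2m/M\rceil$. For $x\in\{0,1\}^k$, let $f_{ij}(x)\in\{-1,0,1,2\}$ be the number of true literals in clause $j$ of group $i$, minus one. Here $j$ starts at $0$. Put $f_i=\sum_j4^jf_{ij}$. By considering the least $j$ with $f_{ij}(x)\ne0$, we see that $4^b$ divides $f_i(x)$ exactly when $x$ satisfies the whole of group $i$.

Each $f_i$ is affine in $x$. Hence
\[
U_i=\sum_x\exp\bigl(2\pi\sqrt{-1}\,f_i(x)/4^b\bigr)\proj x
\]
is a tensor product of $k$ single-qubit unitaries, and $Q=\sum_{i=1}^{M/2}(U_i+U_i^*)$ has the form~(\ref{eqn:decomp}) with $W=1$. As $Q$ is diagonal, $\OptSep{Q}$ is its largest diagonal entry. Set $\delta=16^{-b}$. The optimum is $M$ if the instance is satisfiable, and otherwise it is at most
\[
M-4\sin^2(\pi/4^b)\le M-16\delta .
\]
Round the diagonal entries of the factors of each $U_i$, with error at most $\delta/(kM)$, to rational points of $\disc$, and use their conjugates for $U_i^*$. This takes $\poly(m)$ bits and changes $Q$ by at most $\delta$ in operator norm.

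An algorithm as in the statement would therefore decide the instance in time $16^{bcM}\poly(m)\le2^{8cm+4cM}\poly(m)$. This is impossible for $c=c_0/8$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:scalar}}\label{app:scalar}

\begin{lemma}[Restated Lemma~\ref{lm:scalar}]
For all $\sigma_0,\ldots,\sigma_m\ge0$ and $N\ge1$, we have $h_N(\sigma)\le e^{9m/N}\norm{\sigma}^N$.
\end{lemma}

\begin{proof}
By homogeneity and symmetry, assume that $\norm{\sigma}=1$ and that $\sigma_0$ is the largest entry. Put
\[
s=\Bigl(\sum_{j\ge1}\sigma_j^2\Bigr)^{1/2},\qquad
\tau=\sqrt{1-s^2/2},\qquad x_j=\sigma_j/\tau .
\]
Since $2\tau^2=1+\sigma_0^2$, we have $\tau\ge1/\sqrt2$ and $x_0\le1$. For $j\ge1$ we have $1+\sigma_0^2\ge2\sigma_0^2+\sigma_j^2\ge3\sigma_j^2$, so $x_j\le\sqrt{2/3}$. Replace $x_0$ by $1$ and drop the restriction on $n_1+\cdots+n_m$ in the sum that defines $h_N$. This gives
\[
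h_N(\sigma)=\tau^Nh_N(x)\le\tau^N\prod_{j=1}^m\frac1{1-x_j}.
\]
The inequality $-\ln(1-x)\le2.1x$ holds at $x=0$. It also holds at $x=\sqrt{2/3}$, where the left side is below $1.70$ and the right side is above $1.71$. By convexity it holds in between. Together with the Cauchy--Schwarz inequality, it gives
\[
\sum_{j=1}^m-\ln(1-x_j)\le2.1\sqrt2\sum_{j=1}^m\sigma_j\le3s\sqrt m .
\]
Finally, $\tau^N\le e^{-Ns^2/4}$. Therefore
\[
\ln h_N(\sigma)\le-\frac{Ns^2}{4}+3s\sqrt m
=\frac{9m}{N}-\frac N4\Bigl(s-\frac{6\sqrt m}{N}\Bigr)^2\le\frac{9m}{N}.\qedhere
\]
\end{proof}

\end{document}
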